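\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem*{thmLM}{Theorem LM}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\underline s}
\newcommand{\vt}{\underline t}
\newcommand{\vone}{\underline 1}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title[Risk aversion, patience and the number of equilibria]{Risk aversion, patience and the maximal number of equilibria in two-good HARA economies: a moment approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study exchange economies with two goods and $c$ impatience types, who have discount factors $\beta_1<\dots<\beta_c$ and a common HARA Bernoulli utility with parameter $\gamma>1$. Consumption is restricted only by the domain of the utility. Loi and Matta proved that the equilibrium is unique if $\gamma\le c/(c-1)$. We show that it is unique for all endowments if and only if $\gamma\le2$ or $\beta_c/\beta_1\le(\gamma/(\gamma-2))^{2\gamma}$. More generally, we determine the largest possible number of equilibria for every $c$, every $\gamma>1$ and every value of $\beta_c/\beta_1$. The thresholds at which this number jumps come from explicit systems of power sum equations. For fixed $\gamma>2$ it has order $\min\{c,(\beta_c/\beta_1)^{1/(4\gamma)}\}$, and it reaches $2c-1$ past a threshold given by the largest zero of a Jacobi polynomial.
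\end{abstract}

\maketitle

\section{Introduction and statement of the results}

A model with several equilibria gives several answers to the same question of comparative statics. It is therefore useful to know which preferences exclude multiplicity whatever the endowments are and, when multiplicity is possible, how many equilibria there can be. We answer both questions for the two-good HARA economies of Loi and Matta \cite{lm}, who work in the framework of Geanakoplos and Walsh \cite{gw}.

There are $c\ge2$ impatience types, with $0<\beta_1<\dots<\beta_c$. Type $i$ has utility
\begin{equation}\label{util}
u_i(x,y)=u_H(x)+\beta_iu_H(y),\qquad
u_H(x)=\frac{\gamma}{1-\gamma}\Big(b+\frac a\gamma x\Big)^{1-\gamma},
\end{equation}
where $\gamma>1$, $a>0$ and $b\ge0$. The endowments $(e_i,f_i)\ne(0,0)$ are nonnegative, and both goods are in positive supply. As in the excess demand function of \cite{lm}, consumption is restricted only by the domain of $u_H$, that is, by $x,y>-b\gamma/a$. In the CRRA case $b=0$ this is the usual model. The constraint $x,y\ge0$ for $b>0$ is treated in Proposition~\ref{corner}. An equilibrium is a market clearing price $p>0$ of good $x$ in units of good $y$, and it is regular if excess demand has a simple zero there.

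The main result of \cite{lm} reads as follows.

\begin{thmLM}
If $1<\gamma\le\frac c{c-1}$, the equilibrium is unique for all endowments.
\end{thmLM}

This interval shrinks to a point as $c$ grows. The larger range $\gamma\le2$ goes back to Codenotti, McCune, Penumatcha and Varadarajan \cite{cmpv}, who treat CES economies with elasticity at least $\frac12$; a translation of consumption turns \eqref{util} into a CES utility with elasticity $1/\gamma$. For $\gamma>2$ multiplicity does occur \cite{gj,tw17}. The uniqueness theorems of \cite{gw,won,lm24,lm26} cover this range by restricting the endowments.

The closest result for unrestricted endowments that we know of is due to Cao and Wang \cite[Proposition 2]{cw}. Put
\begin{equation}\label{Lr}
\Lambda:=\frac{\beta_c}{\beta_1},\qquad
r:=\tanh\frac{\log\Lambda}{4\gamma}=\frac{\Lambda^{1/(2\gamma)}-1}{\Lambda^{1/(2\gamma)}+1}.
\end{equation}
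The number $r$ is the Birkhoff coefficient of the matrix of CES taste weights. For CES economies with any number of goods, Cao and Wang obtain uniqueness, and convergence of a t\^atonnement, when $1/\gamma>r(r_E+r)/(1+r^2)$. Here $r_E\in[0,1]$ is the Birkhoff coefficient of the endowments. To cover all endowments one must take $r_E=1$, and the condition then requires $\gamma<(1+r^2)/(r+r^2)<1/r$. Our first theorem shows that the exact condition is $\gamma\le1+1/r$.

\begin{theorem}\label{thm1}
Fix $\gamma>1$, $a>0$, $b\ge0$ and $\beta_1<\dots<\beta_c$. The economy \eqref{util} has a unique equilibrium for all endowments if and only if
\begin{equation}\label{crit}
(\gamma-1)\,r\le1,\qquad\text{that is,}\qquad
\gamma\le2\quad\text{or}\quad\Lambda\le\Big(\frac\gamma{\gamma-2}\Big)^{2\gamma}.
\end{equation}
In particular, uniqueness holds for all endowments and all $\gamma>1$ if and only if $\beta_c/\beta_1\le\mathrm e^4\approx54.6$.
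\end{theorem}

Thus the number of types plays no role in uniqueness. For strictly positive endowments, \eqref{crit} remains sufficient with any number of goods (Proposition~\ref{goods}).

The bound in \eqref{crit} is the first of a sequence of thresholds, and the later ones do depend on $c$. Let $\gamma>2$, $k\ge1$ and $\eta\in\{0,1\}^{k-1}$, and write $|\eta|=\sum_i\eta_i$. We shall prove that the power sum equations
\begin{equation}\label{system}
\sum_{i=1}^k\big(\tau_{2i}^j-\tau_{2i-1}^j\big)-\sum_{i=1}^{k-1}\eta_i\big(\tau_{2i+1}^j-\tau_{2i}^j\big)=\frac{1-(-1)^j}{\gamma-1},\qquad j=1,\dots,2k,
\end{equation}
have exactly one solution with $-1<\tau_1<\dots<\tau_{2k}<1$. For $1\le k\le c-1$ set
\begin{equation}\label{thresholds}
\rho_k(\eta):=\frac{(1+\tau_{2k})(1-\tau_1)}{(1-\tau_{2k})(1+\tau_1)},\qquad
\Lambda_{k,c}(\gamma):=\min_{\eta\in\{0,1\}^{k-1},\ |\eta|\le c-1-k}\rho_k(\eta)^\gamma .
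\end{equation}
For fixed $a$ and $b$, let $N(c,\gamma,\Lambda)$ be the largest number of equilibria of an economy \eqref{util} with $c$ types and $\beta_c/\beta_1=\Lambda$. The endowments and the discount factors are otherwise free. Our main result computes this number.

\begin{theorem}\label{thm2}
Let $c\ge2$, $\Lambda>1$, $a>0$ and $b\ge0$. If $1<\gamma\le2$, then $N(c,\gamma,\Lambda)=1$. If $\gamma>2$, then
\[
N(c,\gamma,\Lambda)=2K+1,
\]
where $K$ is the largest $k\in\{1,\dots,c-1\}$ such that $\Lambda>\Lambda_{k,c}(\gamma)$, and $K=0$ if there is no such $k$. The maximum is attained by an economy with strictly positive endowments, in which every equilibrium is regular and has strictly positive consumption.
\end{theorem}

The thresholds take a simpler form when there are as few types as possible ($c=k+1$) and when there are many ($c\ge2k$). For $0<r<1$ let
\[
M_k(r):=\max\bigg\{\int_{-1}^1Q\,d\tau\ :\ Q\text{ a real polynomial},\ \deg Q\le2k-2,\ \int_{-r}^r|Q|\,d\tau=1\bigg\}.
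\]

\begin{theorem}\label{thm3}
Let $\gamma>2$ and $\Lambda>1$, and let $r$ be given by \eqref{Lr}.
\begin{enumerate}
\item One has $\Lambda_{k,k+1}(\gamma)=\big(\frac{1+\theta}{1-\theta}\big)^{2\gamma}$, where $\theta$ is the largest zero of the Jacobi polynomial $P_k^{(-\kappa,\kappa)}$ and $\kappa=1/(\gamma-1)$.
\item The threshold $\Lambda_{k,c}(\gamma)$ is strictly decreasing in $c$ for $k+1\le c\le2k$, and constant for $c\ge2k$. For $c\ge2k$, one has $\Lambda\le\Lambda_{k,c}(\gamma)$ if and only if $\gamma\le1+M_k(r)$.
\item For every $c\ge2$,
\[
\min\bigg\{c,\frac{\arcosh(\gamma-1)}{2\artanh\Lambda^{-1/(4\gamma)}}\bigg\}\le N(c,\gamma,\Lambda)\le
\min\Big\{2c-1,\sqrt{1+4(\gamma-2)\big(\Lambda^{1/(2\gamma)}-1\big)}\Big\}.
\]
\end{enumerate}
\end{theorem}

By (3), for $\gamma>2$ the number $N(c,\gamma,\Lambda)$ has order $\min\{c,\Lambda^{1/(4\gamma)}\}$, with constants that depend only on $\gamma$. We also show that, for $\gamma>2$, any $2c-1$ prices form the equilibrium set of some economy with $c$ types (Corollary~\ref{prescribed}).

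The idea of the proof is the following. As observed in \cite[Proposition 2.2]{lm26}, market clearing says that a rational function of a transformed price equals a power of that price. The papers \cite{lm,lm26} study the coefficients of this equation. We study instead the zeros and poles of the rational function, which interlace the numbers $-\beta_i^{1/\gamma}$, and we record them in a step function with values $0,\pm1$. The presence of $2k+1$ equilibria imposes $2k$ moment conditions on this step function. We then minimize the width of its support, and find that at the minimum the $2k+1$ equilibria have merged into one. This leads to \eqref{system}. The use of step functions and their sign changes, and the duality with $L^1$ problems for polynomials, are borrowed from the theory of Markov's moment problem \cite{kn}.

We refer to \cite{tw24} for a survey of uniqueness. Kubler and Schmedders \cite{ks} bound the number of equilibria of given semi-algebraic families by computer algebra. Gauthier, Kehoe and Quintin \cite{gkq} construct many equilibria by increasing the numbers of both goods and consumers. The upper bound $2c-1$ also follows from Descartes' rule of signs applied to the expression with $2c$ terms in \cite{lm}. We claim neither this bound nor the case $\gamma\le2$ as new.

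Section~\ref{sec2} sets up the moment problem and proves Theorems~\ref{thm1} and~\ref{thm2}. Section~\ref{sec3} proves Theorem~\ref{thm3} and works out the case $\gamma=3$. Section~\ref{sec4} contains the two extensions of Theorem~\ref{thm1}.

\section{HARA preferences and a moment problem}\label{sec2}

Set
\[
\eps:=\frac1\gamma,\quad\kappa:=\frac1{\gamma-1},\quad\sigma_i:=\beta_i^\eps,\quad h:=\frac{b\gamma}a,\quad E_i:=e_i+h,\quad F_i:=f_i+h .
\]
The first order condition of type $i$ is $y+h=\sigma_ip^\eps(x+h)$. With the budget equation it gives $x+h=(pE_i+F_i)/(p+\sigma_ip^\eps)$. We use the variable $s:=p^{1-\eps}$, so that $p^\eps=s^\kappa$. The excess demand of type $i$ for good $x$ is then
\begin{equation}\label{zi}
z_i=s^{-\kappa}\,\frac{F_i-\sigma_iE_is^\kappa}{s+\sigma_i},
\end{equation}
and aggregate excess demand is $S_E(s)\big(\exp G(s)-1\big)$, where
\[
S_F(s):=\sum_{i=1}^c\frac{F_i}{s+\sigma_i},\qquad S_E(s):=\sum_{i=1}^c\frac{\sigma_iE_i}{s+\sigma_i},\qquad G(s):=\log\frac{S_F(s)}{s^\kappa S_E(s)} .
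\]
Hence equilibria correspond to the positive zeros of $G$, and regular equilibria to its simple zeros.

\begin{proposition}\label{reduction}
For every economy there are $C>0$ and $\mu_i,\nu_i\in[\sigma_i,\sigma_{i+1}]$ such that
\begin{equation}\label{G}
G(s)=\log C+\sum_{i=1}^{c-1}\log\frac{s+\mu_i}{s+\nu_i}-\kappa\log s .
\end{equation}
Conversely, every function \eqref{G} with $C>0$ and $\mu_i,\nu_i\in(\sigma_i,\sigma_{i+1})$ arises from strictly positive endowments. These can be chosen so that consumption is strictly positive at each price of a given finite set.
\end{proposition}

\begin{proof}
If all $F_i$ are positive, $S_F$ runs from $+\infty$ to $-\infty$ between consecutive poles. This locates all $c-1$ zeros of its numerator, so that
\[
S_F(s)=\Big(\sum_iF_i\Big)\frac{\prod_{i=1}^{c-1}(s+\mu_i)}{\prod_{i=1}^c(s+\sigma_i)},\qquad\mu_i\in[\sigma_i,\sigma_{i+1}].
\]
The same representation for $F_i\ge0$ follows by taking a limit. The argument applies to $S_E$ as well, and \eqref{G} follows.

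Conversely, the residue of $\prod_j(s+\mu_j)/\prod_j(s+\sigma_j)$ at $-\sigma_i$ is $\prod_j(\mu_j-\sigma_i)/\prod_{j\ne i}(\sigma_j-\sigma_i)$. It is positive, because both products have $i-1$ negative factors. The same holds with the $\nu_j$, so \eqref{G} is realized by positive $E_i,F_i$. Multiplying all $E_i,F_i$ by one constant leaves $G$ unchanged, and multiplies the shifted consumptions $x+h$, $y+h$ by that constant. A large constant gives the required positivity.
\end{proof}

We call \emph{profile} a function $\xi=\sum_{i=1}^n\pm\mathbf 1_{I_i}$, where the $I_i$ are disjoint open intervals, possibly empty, with endpoints in $(0,\infty)$. Functions that agree almost everywhere are identified. The \emph{size} of $\xi$ is the least possible $n$. If $\xi\ne0$, its \emph{width} $W(\xi)$ is the ratio of the largest to the smallest point of its support. Put
\[
G_\xi(s):=-\int_0^\infty\frac{\xi(t)}{s+t}\,dt-\kappa\log s .
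\]
Then \eqref{G} reads $G=\log C+G_\xi$, where $I_i$ has endpoints $\mu_i,\nu_i$ and carries the sign of $\nu_i-\mu_i$. This profile has size at most $c-1$ and support in $[\sigma_1,\sigma_c]$.

Theorem~\ref{thm2} rests on three lemmata. The first turns equilibria into moment conditions.

\begin{lemma}\label{moments}
Let $m\ge1$, let $s_0,\dots,s_m>0$, not necessarily distinct, and let $\omega(t)=\prod_{j=0}^m(t+s_j)$. The function $G_\xi-G_\xi(s_0)$ vanishes at $s_0,\dots,s_m$, counted with multiplicity, if and only if $D:=\xi-\kappa$ satisfies
\begin{equation}\label{orth}
\int_0^\infty D(t)\frac{R(t)}{\omega(t)}\,dt=0\qquad\text{for all polynomials $R$ with }\deg R\le m-1 .
\end{equation}
Moreover, any nonzero step function $D$ on $(0,\infty)$ that satisfies \eqref{orth} changes sign at least $m$ times.
\end{lemma}

\begin{proof}
The first divided difference of $G_\xi$ is
\[
G_\xi[s_0,s]=\int_0^\infty\frac{D(t)\,dt}{(t+s_0)(t+s)} .
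\]
Taking further divided differences in $s$, we get
\[
G_\xi[s_0,\dots,s_j]=(-1)^{j-1}\int_0^\infty D(t)\frac{\prod_{i>j}(t+s_i)}{\omega(t)}\,dt,\qquad j=1,\dots,m .
\]
By Newton's interpolation formula, the vanishing condition says that these $m$ numbers are zero. The numerators form a basis of the polynomials of degree at most $m-1$, which proves the equivalence. If $D$ had fewer than $m$ sign changes, a polynomial $R$ with simple zeros exactly at them would make $DR$ nonzero and of constant sign, against \eqref{orth}.
\end{proof}

The function $G$ is analytic, and it tends to $+\infty$ at $0$ and to $-\infty$ at $\infty$. If $\gamma\le2$, then $\kappa\ge1$ and $\xi-\kappa\le0$. If $\gamma>2$, then $\xi-\kappa$ is positive exactly where $\xi=1$, so it changes sign at most $2(c-1)$ times. Lemma~\ref{moments} therefore gives the following.

\begin{corollary}\label{count}
Counted with multiplicity, the number of equilibria is odd and at most $2c-1$. It equals one if $\gamma\le2$.
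\end{corollary}

In the next two lemmata $\gamma>2$, so that $0<\kappa<1$, and $k\ge1$ is fixed. Let $\xi$ be a step function with compact support in $(0,\infty)$, and let $\vs=(s_0,\dots,s_{2k})$ be a vector of positive \emph{nodes}. We say that $(\xi,\vs)$ is \emph{balanced} if
\[
\Phi_R:=\int_0^\infty(\xi-\kappa)\frac R\omega\,dt=0\qquad\text{whenever }\deg R\le2k-1 .
\]
This property is preserved when the nodes and the jump points of $\xi$ are all multiplied by the same positive number. Let $\xi$ jump by $J_m\ne0$ at $t_m$, where $t_1<\dots<t_M$. If we move these points and keep the values of $\xi$ between them, then
\begin{equation}\label{dt}
\frac{\partial\Phi_R}{\partial t_m}=-J_m\frac{R(t_m)}{\omega(t_m)} .
\end{equation}
By Vandermonde's determinant, the $2k$ equations $\Phi_R=0$, $R=1,t,\dots,t^{2k-1}$, have a nonsingular Jacobian with respect to any $2k$ of the jump points.

For $\eta\in[0,1]^{k-1}$ and $\vt=(t_1,\dots,t_{2k})$ with $0<t_1<\dots<t_{2k}$, put
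\[
\xi_{\vt,\eta}:=\sum_{i=1}^k\mathbf 1_{(t_{2i-1},t_{2i})}-\sum_{i=1}^{k-1}\eta_i\mathbf 1_{(t_{2i},t_{2i+1})} .
\]
The function $\xi_{\vt,\eta}-\kappa$ changes sign exactly $2k$ times. If $\eta\in\{0,1\}^{k-1}$, then $\xi_{\vt,\eta}$ is a profile of size $k+|\eta|$.

\begin{lemma}\label{canonical}
For every $\vs\in(0,\infty)^{2k+1}$ and $\eta\in[0,1]^{k-1}$ there is exactly one $\vt=\vt(\vs,\eta)$ such that $(\xi_{\vt,\eta},\vs)$ is balanced. It depends smoothly on $(\vs,\eta)$.

For $\vs=\vone=(1,\dots,1)$, the numbers $\tau_m=(t_m-1)/(t_m+1)$ form the only solution of \eqref{system} with $-1<\tau_1<\dots<\tau_{2k}<1$, and $t_{2k}/t_1=\rho_k(\eta)$. If moreover $\eta=0$, then $\tau_{2k}=-\tau_1$ is the largest zero of $P_k^{(-\kappa,\kappa)}$.
\end{lemma}

\begin{proof}
Project the set of balanced triples $(\vs,\eta,\vt)$ to the convex set of parameters $(\vs,\eta)$. By \eqref{dt} and the implicit function theorem, the projection is a local homeomorphism with smooth local inverses.

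It is also proper. Indeed, suppose that the parameters converge and that $\vt$ converges in $[0,\infty]^{2k}$. By dominated convergence, the limit $D$ of $\xi_{\vt,\eta}-\kappa$ satisfies \eqref{orth} with $m=2k$, and $D$ is nonzero almost everywhere. If two of the $t_m$ merged, or one tended to $0$ or $\infty$, then $D$ would change sign at most $2k-1$ times. Lemma~\ref{moments} excludes this.

The number of solutions is therefore finite and independent of $(\vs,\eta)$. We compute it at $(\vone,0)$. For $\vs=\vone$, the substitution $t=(1+\tau)/(1-\tau)$ turns $R(t)(1+t)^{-2k-1}dt$ into $Q(\tau)\,d\tau$, where $Q$ runs over all polynomials of degree at most $2k-1$. So, for any $\eta$, balance means that
\begin{equation}\label{flat}
\int_{-1}^1\xi_{\vt,\eta}\Big(\frac{1+\tau}{1-\tau}\Big)Q(\tau)\,d\tau=\kappa\int_{-1}^1Q(\tau)\,d\tau\qquad\text{whenever }\deg Q\le2k-1 .
\end{equation}
With $Q=j\tau^{j-1}$ this is \eqref{system}.

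Now let $\eta=0$, and put
\[
A(\zeta)=\prod_{i=1}^k(\zeta-\tau_{2i-1}),\qquad B(\zeta)=\prod_{i=1}^k(\zeta-\tau_{2i}),\qquad g(\zeta)=\Big(\frac{\zeta+1}{\zeta-1}\Big)^\kappa .
\]
Expanding $\log(A/B)$ and $\log g$ at infinity, we see that \eqref{system} is the Pad\'e condition
\begin{equation}\label{pade}
A(\zeta)/B(\zeta)=g(\zeta)+O(\zeta^{-2k-1}).
\end{equation}
If two quotients $A/B$ and $\tilde A/\tilde B$ of polynomials of degree $k$ satisfy \eqref{pade}, the polynomial $A\tilde B-\tilde AB$ is $O(\zeta^{-1})$, so the quotients are equal. Since the $\tau_m$ are distinct, $A/B$ determines them. Hence there is at most one solution.

For existence we use the classical link between Pad\'e approximation and Gauss quadrature. Cauchy's formula gives
\[
g(\zeta)=1+\frac{\sin\pi\kappa}\pi\int_{-1}^1\frac{(1-\tau)^{-\kappa}(1+\tau)^\kappa}{\zeta-\tau}\,d\tau .
\]
The $k$-point Gauss rule for this weight has positive coefficients and is exact up to degree $2k-1$. Its nodes are the zeros $\theta_1<\dots<\theta_k$ of $P_k^{(-\kappa,\kappa)}$, which lie in $(-1,1)$ \cite[Sections 3.3 and 3.4]{sz}. So \eqref{pade} holds for a function $A/B=1+\sum_i\lambda_i/(\zeta-\theta_i)$ with all $\lambda_i>0$. This function has one zero to the left of $\theta_1$ and one between any two consecutive poles. Since $g(-\zeta)=1/g(\zeta)$, uniqueness of the quotient gives $A(\zeta)/B(\zeta)=B(-\zeta)/A(-\zeta)$. Thus the zeros are the numbers $-\theta_i\in(-1,1)$. The zeros and poles together form the required solution, and $\tau_{2k}=-\tau_1=\theta_k$.
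\end{proof}

The third lemma identifies the narrowest balanced profiles of a given size.

\begin{lemma}\label{extremal}
Let $(\xi^\circ,\vs^\circ)$ be balanced, where $\xi^\circ$ is a profile of size at most $n$ and the nodes are not all equal. Then there is $\eta\in\{0,1\}^{k-1}$ such that $k+|\eta|\le n$ and $W(\xi^\circ)>\rho_k(\eta)$.
\end{lemma}

\begin{proof}
Let $H=[\min_js_j^\circ,\max_js_j^\circ]$. We minimize $W(\xi)$ over the balanced pairs $(\xi,\vs)$ in which $\xi$ is a profile of size at most $n$ and all nodes lie in $H$.

\emph{Step 1: a minimizer exists.} We may assume $W(\xi)\le W^\circ:=W(\xi^\circ)$. If $\alpha$ is the smallest point of the support of $\xi$, balance with $R=1$ gives
\[
\kappa\int_0^\infty\frac{dt}\omega\le\int_\alpha^{W^\circ\alpha}\frac{dt}\omega .
\]
Uniformly for nodes in $H$, the left side is bounded away from zero, while the right side tends to zero as $\alpha\to0$ or $\alpha\to\infty$. So the supports stay in a compact subset of $(0,\infty)$. Along a subsequence of a minimizing sequence, the signs of the $n$ intervals are constant, and their endpoints and the nodes converge. The limit $(\xi,\vs)$ is balanced and is a minimizer.

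\emph{Step 2: the multiplier.} Let $t_1<\dots<t_M$ be the jump points of $\xi$, and let $D=\xi-\kappa$. Lemma~\ref{moments} gives $M\ge2k$. Small displacements of the $t_m$ preserve the size, and the constraints have full rank by \eqref{dt}. By Lagrange's rule there is a polynomial $R$ with $\deg R\le2k-1$ and
\begin{equation}\label{lagrange}
\frac\partial{\partial t_m}\log\frac{t_M}{t_1}=\frac{\partial\Phi_R}{\partial t_m},\qquad m=1,\dots,M .
\end{equation}
By \eqref{dt}, this implies
\begin{equation}\label{signs}
J_1R(t_1)>0,\qquad J_MR(t_M)<0,\qquad R(t_m)=0\quad(1<m<M).
\end{equation}
In particular $R\ne0$, so $M\le2k+1$. The number of sign changes of $D$ lies between $2k$ and $M$. It is even, because $D=-\kappa$ near $0$ and near $\infty$. Hence it equals $2k$.

\emph{Step 3: derivatives with respect to the nodes.} Put $K_j:=-\int_0^\infty D\,dt/((t+s_j)\omega)$. If $\deg\Pi\le2k$, then $(\Pi(t)-\Pi(-s_j))/(t+s_j)$ is a polynomial of degree at most $2k-1$. Balance therefore gives
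\[
-\int_0^\infty\frac{D\,\Pi}{(t+s_j)\,\omega}\,dt=K_j\Pi(-s_j).
\]
First let $\Pi$ be the monic polynomial whose zeros are the $2k$ sign changes of $D$. Then $D\Pi<0$ almost everywhere and $\Pi(-s_j)>0$, so $K_j>0$. Next, the choice $\Pi=R$ gives
\begin{equation}\label{ds}
\frac{\partial\Phi_R}{\partial s_j}=K_jR(-s_j).
\end{equation}

\emph{Step 4: there are exactly $2k$ jumps.} The quantity $\Phi_R$ remains zero when all $t_m$ and $s_j$ are multiplied by a common factor. Hence
\[
\sum_mt_m\frac{\partial\Phi_R}{\partial t_m}+\sum_js_j\frac{\partial\Phi_R}{\partial s_j}=0 .
\]
The first sum vanishes by \eqref{lagrange}, so $\sum_js_jK_jR(-s_j)=0$. Since $s_jK_j>0$, there is $s^*\in H$ with $R(-s^*)=0$. Together with \eqref{signs}, this gives $M-1$ distinct zeros of $R$. Therefore $M=2k$, and the zeros of $R$ are exactly $-s^*,t_2,\dots,t_{2k-1}$, all simple.

Every jump of $\xi$ is now a sign change of $D$. Thus $\xi=1$ on each $(t_{2i-1},t_{2i})$, and $\xi$ equals $0$ or $-1$ on each $(t_{2i},t_{2i+1})$. In other words, $\xi=\xi_{\vt,\eta}$ with $\eta\in\{0,1\}^{k-1}$ and $k+|\eta|\le n$.

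\emph{Step 5: the nodes coincide.} Keep $\eta$ and $R$ fixed, vary the nodes, and let $\vt=\vt(\vs,\eta)$. Differentiating the identity $\Phi_R=0$ and using \eqref{lagrange} and \eqref{ds}, we find that at the minimizer
\[
\frac\partial{\partial s_j}\log\frac{t_{2k}(\vs,\eta)}{t_1(\vs,\eta)}=-K_jR(-s_j).
\]
Since $J_1=1$, we have $R(t_1)>0$. The only zero of $R$ to the left of $t_1$ is the simple zero $-s^*$. So this derivative has the sign of $s_j-s^*$. If $s_j\ne s^*$, moving $s_j$ slightly towards $s^*$ keeps it in $H$ and lowers the width, which is impossible.

Hence all nodes of any minimizer are equal, and rescaling them to $1$ shows that $W(\xi)=\rho_k(\eta)$. The pair $(\xi^\circ,\vs^\circ)$ has unequal nodes, so it is not a minimizer, and $W(\xi^\circ)>\rho_k(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Taking $\mu_i=\nu_i$ in Proposition~\ref{reduction} gives an economy with one regular equilibrium and the stated positivity. By Corollary~\ref{count}, it remains to prove two claims for $\gamma>2$ and $1\le k\le c-1$.

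\emph{If an economy has at least $2k$ equilibria, then $\Lambda>\Lambda_{k,c}(\gamma)$.} By Corollary~\ref{count}, $G$ has at least $2k+1$ zeros counted with multiplicity. Choose $2k+1$ of them, not all equal, as nodes. By Lemma~\ref{moments}, they form a balanced pair with the profile $\xi$ of the economy. Lemma~\ref{extremal}, with $n=c-1$, gives
\[
\Lambda=(\sigma_c/\sigma_1)^\gamma\ge W(\xi)^\gamma>\Lambda_{k,c}(\gamma).
\]

\emph{If $\Lambda>\Lambda_{k,c}(\gamma)$, some economy has at least $2k+1$ regular equilibria, with the stated positivity.} Choose $\eta\in\{0,1\}^{k-1}$ with $k+|\eta|\le c-1$ and $\rho_k(\eta)<\Lambda^\eps$. Take distinct nodes $\vs$ so close to $\vone$ that $\vt=\vt(\vs,\eta)$ satisfies $t_{2k}/t_1<\Lambda^\eps$, and let $\xi=\xi_{\vt,\eta}$. By Lemma~\ref{moments}, $G_\xi-G_\xi(s_0)$ vanishes at the $2k+1$ nodes. These zeros are simple, because $\xi-\kappa$ has only $2k$ sign changes.

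Fix $\log C=-G_\xi(s_0)$, and shrink the $k+|\eta|$ intervals of $\xi$ slightly so that their closures become disjoint. The $2k+1$ simple zeros of $\log C+G_\xi$ persist. Add $c-1-k-|\eta|$ distinct points of $(t_1,t_{2k})$ outside these closures, and regard them as degenerate intervals with $\mu_i=\nu_i$. We now have $c-1$ disjoint compact intervals in $[t_1,t_{2k}]$. Choose $\sigma_2<\dots<\sigma_{c-1}$ separating them, and choose $\sigma_1<t_1$ and $\sigma_c>t_{2k}$ with $\sigma_c/\sigma_1=\Lambda^\eps$. Proposition~\ref{reduction} provides the endowments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The two forms of \eqref{crit} are equivalent by \eqref{Lr}. By Corollary~\ref{count} we may assume $\gamma>2$. For $k=1$ the solution of \eqref{system} is $\tau_2=-\tau_1=\kappa$, so
\[
\Lambda_{1,c}(\gamma)=\Big(\frac{1+\kappa}{1-\kappa}\Big)^{2\gamma}=\Big(\frac\gamma{\gamma-2}\Big)^{2\gamma}.
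\]
The first claim of the preceding proof shows that \eqref{crit} is sufficient.

Suppose that \eqref{crit} fails for the given $\beta_1,\dots,\beta_c$. As above, there is a profile $\xi=\mathbf 1_{(t_1,t_2)}$ with $t_2/t_1<\sigma_c/\sigma_1$ such that $G_\xi$ plus a constant has three simple zeros. After rescaling, $\sigma_1<t_1<t_2<\sigma_c$. Proposition~\ref{reduction}, applied to types $1$ and $c$ alone, realizes this function with positive $E_1,F_1,E_c,F_c$. The three simple zeros persist if the other types receive sufficiently small $E_i,F_i>0$. Finally, multiply all $E_i,F_i$ by a large constant. The endowments, and the consumptions at the three equilibria, then become strictly positive.

The last assertion holds because $\log\Lambda_{1,c}(\gamma)=4\sum_{j\ge0}(2/\gamma)^j/(j+1)$ decreases to $4$ as $\gamma\to\infty$.
\end{proof}

\section{The cases of few and of many types}\label{sec3}

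If the discount factors are left free, the $2c-1$ equilibria allowed by Corollary~\ref{count} can be placed anywhere.

\begin{corollary}\label{prescribed}
Let $\gamma>2$, $a>0$, $b\ge0$ and $c\ge2$. Any $2c-1$ distinct positive prices form the equilibrium set of an economy \eqref{util} with $c$ types and strictly positive endowments.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{canonical} with $k=c-1$ and $\eta=0$, taking as nodes the given prices raised to the power $1-\eps$. Choose $\sigma_1<\dots<\sigma_c$ with $\sigma_i<t_{2i-1}<t_{2i}<\sigma_{i+1}$. By Lemma~\ref{moments} and Proposition~\ref{reduction}, suitable endowments make all the given prices equilibria. By Corollary~\ref{count} there are no others.
\end{proof}

The bounds in Theorem~\ref{thm3} come from the following estimate, in which $T_n$ is the Chebyshev polynomial of degree $n$.

\begin{lemma}\label{Mbounds}
For $k\ge1$ and $0<r<1$,
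\[
1+\frac{k(k+1)}2\Big(\frac1r-1\Big)\le M_k(r)\le T_{2k-1}\Big(\frac1r\Big).
\]
\end{lemma}

\begin{proof}
Let $L_k$ be the Legendre polynomial, so that $L_k(1)=1$ and $L_k'(1)=k(k+1)/2$. Integration by parts and orthogonality give $\int_{-1}^1(L_k')^2=k(k+1)$. Hence $Q(\tau)=L_k'(\tau/r)^2$ satisfies $\int_{-r}^r|Q|=rk(k+1)$. All zeros of $L_k'$ lie in $(-1,1)$, so $Q\ge k^2(k+1)^2/4$ for $|\tau|\ge r$. This gives the lower bound.

For the upper bound we may take $Q$ even. Indeed, passing to the even part preserves $\int_{-1}^1Q$ and does not increase $\int_{-r}^r|Q|$. Then $V(\tau)=2\int_0^\tau Q$ has degree at most $2k-1$, and $|V|\le1$ on $[-r,r]$. Chebyshev's inequality \cite{ri} states that a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $T_n$ on $[1,\infty)$. Therefore $\int_{-1}^1Q=V(1)\le T_{2k-1}(1/r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
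(1) If $c=k+1$, only $\eta=0$ is allowed in \eqref{thresholds}, and Lemma~\ref{canonical} applies.

(2) We first show that $\rho_k(\eta)=t_{2k}(\vone,\eta)/t_1(\vone,\eta)$ is strictly decreasing in each coordinate of $\eta\in[0,1]^{k-1}$. At a given $\eta$ the Jacobian \eqref{dt} is nonsingular, so there is a polynomial $R$ of degree at most $2k-1$ satisfying \eqref{lagrange} with $M=2k$. By \eqref{signs}, $R$ is the product of $\prod_{m=2}^{2k-1}(t-t_m)$ and an affine function that is positive at $t_1$ and at $t_{2k}$. Thus $R<0$ on each $(t_{2i},t_{2i+1})$. Differentiating $\Phi_R=0$, we obtain
\[
\frac{\partial\log\rho_k}{\partial\eta_i}=-\frac{\partial\Phi_R}{\partial\eta_i}=\int_{t_{2i}}^{t_{2i+1}}\frac R\omega\,dt<0 .
\]
This proves the first assertion. It also shows that, for $c\ge2k$, the minimum in \eqref{thresholds} is attained at $\eta=(1,\dots,1)$.

For this $\eta$, condition \eqref{flat} is invariant under $\tau\mapsto-\tau$. By uniqueness, $\tau_{2k}=-\tau_1=:r_k$. So $\Lambda\le\Lambda_{k,c}(\gamma)$ if and only if $r\le r_k$. In the variable $\tau$, the profile vanishes outside $[-r_k,r_k]$, and on this interval it equals the sign of $Q_0(\tau)=\prod_{m=2}^{2k-1}(\tau-\tau_m)$. By \eqref{flat},
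\[
\kappa\int_{-1}^1Q\le\int_{-r_k}^{r_k}|Q|\qquad\text{whenever }\deg Q\le2k-2,
\]
with equality for $Q=Q_0$. Hence $M_k(r_k)=\gamma-1$. Since $M_k$ is strictly decreasing, $r\le r_k$ is equivalent to $M_k(r)\ge\gamma-1$.

(3) Write $N=N(c,\gamma,\Lambda)=2K+1$. We know that $N\le2c-1$, and the other upper bound is trivial if $K=0$. If $K\ge1$, then $\Lambda>\Lambda_{K,c}(\gamma)\ge\Lambda_{K,2K}(\gamma)$, so $M_K(r)<\gamma-1$ by (2). Since $1/r-1=2/(\Lambda^{1/(2\gamma)}-1)$, Lemma~\ref{Mbounds} yields
\[
N^2=1+4K(K+1)<1+4(\gamma-2)\big(\Lambda^{1/(2\gamma)}-1\big).
\]
For the lower bound, suppose that $N<c$, that is, $c\ge2(K+1)$. The maximality of $K$ gives $\Lambda\le\Lambda_{K+1,c}(\gamma)$. By (2) and Lemma~\ref{Mbounds},
\[
\gamma-1\le M_{K+1}(r)\le T_N(1/r)=\cosh\big(2N\artanh\Lambda^{-1/(4\gamma)}\big).\qedhere
\]
\end{proof}

\subsection{CRRA preferences with $\gamma=3$}
This is the case examined in detail in \cite{lm}, following an example of Toda and Walsh \cite{tw17}. Here $\kappa=\frac12$, and uniqueness for all endowments holds exactly when $\Lambda\le3^6=729$.

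For $k=2$ the solution of \eqref{system} is symmetric about $0$, so only the equations with $j=1,3$ remain. For $\eta=0$ they read $\tau_4-\tau_3=\tau_4^3-\tau_3^3=\frac12$, whence $\tau_4=(1+\sqrt5)/4$. For $\eta=1$ they read $\tau_4-2\tau_3=\tau_4^3-2\tau_3^3=\frac12$, whence $\tau_4\approx0.797$. So five equilibria are possible exactly when $\Lambda$ exceeds
\[
\Lambda_{2,3}(3)=(5+2\sqrt5)^6\approx7.2\cdot10^5\quad(c=3),\qquad
\Lambda_{2,c}(3)\approx4.8\cdot10^5\quad(c\ge4).
\]

As an instance of Corollary~\ref{prescribed}, take $b=0$ and
\[
(\beta_1,\beta_2,\beta_3)=(16^{-3},1,16^3),\quad(e_1,e_2,e_3)=(5728,544,1),\quad(f_1,f_2,f_3)=(1,544,5728).
\]
With $q=p^{1/3}$, market clearing becomes, by \eqref{zi},
\[
\frac{1-358q}{q^2+1/16}+\frac{544(1-q)}{q^2+1}+\frac{5728-16q}{q^2+16}=0 .
\]
The roots are $q=\frac13,\frac12,1,2,3$, so the equilibrium prices are $\frac1{27},\frac18,1,8,27$.

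\section{Two extensions of the uniqueness criterion}\label{sec4}

When $b>0$, the demand used so far may be negative. Ruling this out does not change the criterion.

\begin{proposition}\label{corner}
Let $\gamma>1$ and $b>0$, and restrict consumption to $x,y\ge0$. The equilibrium is unique for all strictly positive endowments if and only if \eqref{crit} holds.
\end{proposition}

\begin{proof}
The three equilibria constructed in the proof of Theorem~\ref{thm1} have positive consumption, so \eqref{crit} is necessary.

Assume \eqref{crit}. Utility is strictly concave along the budget line, so the constrained excess demand of type $i$ is the median of $-e_i$, $z_i$ and $f_i/p$. The sum $Z^+$ of these medians is continuous, positive for small $s$ and negative for large $s$.

Call a \emph{regime} a choice of one of the three expressions for each type. By \eqref{zi}, the sum of the chosen expressions is $s^{-\kappa}S_1-S_2$. Here $S_1$ is a sum of terms $F_i/(s+\sigma_i)$ and $f_i/s$, and $S_2$ is a sum of terms $\sigma_iE_i/(s+\sigma_i)$ and $e_i$. If one of these two sums is empty, the other is positive, and $s^{-\kappa}S_1-S_2$ has no zero. Otherwise
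\[
s\frac d{ds}\log\frac{S_1}{s^\kappa S_2}\le\frac s{s+\sigma_1}-\frac s{s+\sigma_c}-\kappa\le r-\kappa\le0,
\]
and the second inequality is strict unless $s=\sqrt{\sigma_1\sigma_c}$. So in every regime the sum is positive to the left of any zero and negative to its right.

Near a zero $s_0$ of $Z^+$, continuity shows that only regimes whose sum vanishes at $s_0$ can occur. Hence $Z^+$ passes from strictly positive to strictly negative values at each of its zeros. It therefore has exactly one zero.
\end{proof}

Now let there be $\ell\ge2$ goods, and let type $i$ have utility $\sum_{l=1}^\ell\beta_{il}u_H(x_l)$ with all $\beta_{il}>0$. Consumption is again restricted only by the domain of $u_H$. Following \cite{cw}, we measure the dispersion of tastes by the largest cross ratio
\[
\Lambda:=\max_{i,j,l,m}\frac{\beta_{il}\beta_{jm}}{\beta_{im}\beta_{jl}},
\]
and we put $r=\tanh(\log\Lambda/(4\gamma))$. For two goods this agrees with \eqref{Lr}.

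\begin{proposition}\label{goods}
If $\gamma>1$, $(\gamma-1)r\le1$ and the endowments are strictly positive, the equilibrium price vector is unique up to scale.
\end{proposition}

\begin{proof}
Add $h$ to every coordinate of the endowments and of the consumptions. We obtain a CES economy with strictly positive endowment vectors $E_i$ and demands
\[
X_{il}(p)=\frac{(p\cdot E_i)\,\beta_{il}^\eps\,p_l^{-\eps}}{\sum_m\beta_{im}^\eps\,p_m^{1-\eps}} .
\]
Let $Z$ be its aggregate excess demand. Take an equilibrium $p$, scaled so that total wealth is one. Then $\pi_{il}=p_lX_{il}$ and $\pi'_{il}=p_lE_{il}$ are strictly positive probability distributions on the pairs $(i,l)$. They have the same marginals, by the budget equations and market clearing. Norms and inner products below are those of $L^2$ for these marginals.

Consider a price change $dp_l=p_lv_l$ with $v$ nonconstant. Let $w_i$ and $w_i'$ be the conditional means of $v$ given $i$, under $\pi$ and $\pi'$ respectively. Then $d\log X_{il}=w_i'-\eps v_l-(1-\eps)w_i$, so
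\[
dp\cdot dZ=\langle w,w'\rangle-\eps\|v\|^2-(1-\eps)\|w\|^2 .
\]
Adding a constant to $v$ does not change this expression. To find its sign, we may thus assume that $v$ has mean zero and $\|v\|=1$. Since $\pi'$ is strictly positive, $\|w'\|<1$.

The map $P:v\mapsto w$ and its adjoint $P^*$ are given by positive stochastic matrices whose cross ratios are at most $\Lambda^\eps$. By Hopf's inequality \cite{ho}, such a matrix multiplies the oscillation $\max v-\min v$ by at most $(\Lambda^{\eps/2}-1)/(\Lambda^{\eps/2}+1)=r$. Hence the eigenvalues of the self-adjoint operator $P^*P$ on functions of mean zero are at most $r^2$. It follows that $t:=\|w\|\le r\le\kappa=\eps/(1-\eps)$. If $t=0$, then $dp\cdot dZ=-\eps$. If $t>0$, then
\[
dp\cdot dZ<t-\eps-(1-\eps)t^2=(1-t)\big((1-\eps)t-\eps\big)\le0 .
\]

Let $\mathcal J$ be the Jacobian of $(Z_1,\dots,Z_{\ell-1})$ with respect to $(p_1,\dots,p_{\ell-1})$. We have shown that its quadratic form is negative definite at every equilibrium, so $\det(-\mathcal J)>0$ there. The index theorem \cite{di} states that, in a smooth exchange economy whose equilibria are all regular, the signs of $\det(-\mathcal J)$ at the normalized equilibria add up to one. Its boundary condition holds for CES demand with strictly positive endowments. Hence there is exactly one equilibrium.
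\end{proof}

\begin{remark}
For $k+1<c<2k$, formula \eqref{thresholds} gives the threshold as a finite minimum, and we have not identified the minimizing $\eta$ in general. Beyond the uniqueness threshold, we have not determined the largest number of equilibria when the whole vector $(\beta_1,\dots,\beta_c)$ is prescribed, when $b>0$ and consumption must be nonnegative, or when there are more than two goods.
\end{remark}

\end{document}
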